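# GLOBAL SOLVABILITY AND WELL-POSEDNESS OF LINEAR COMPLEMENTARITY PROBLEMS OVER OPERATOR ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear complementarity problems for an automorphism $L$ of the positive cone of a unital JB-algebra, such as the self-adjoint part of a unital $C^*$-algebra. No monotonicity or compactness is assumed. We show that global solvability implies global uniqueness. The problem is well posed exactly when the elements $e-x+Lx$, $0\le x\le e$, dominate a fixed positive multiple of the unit $e$; for an algebra automorphism this means $\|L-I\|<2$. On a von Neumann algebra, global solvability holds exactly when each of these elements is invertible. For $X\mapsto AXA^*$, with $A$ invertible on a complex Hilbert space, this says that zero lies in neither the numerical range nor the essential numerical range of $A$. In infinite dimensions, the $\mathbf R_0$-property need not give solvability, and unique solvability need not give continuous dependence on the data.

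**Key Words.** JB-algebra, von Neumann algebra, cone automorphism, **Q**-property, **GUS**-property, numerical range.

**Mathematics Subject Classification.** Primary 90C33, 46L70; Secondary 17C65, 46L40, 47A12

## 1. Introduction

Let $V$ be a unital JB-algebra with unit $e$ and cone of squares $K$. Given a bounded linear transformation $L$ on $V$ and $q\in V$, the *linear complementarity problem* $\mathrm{LCP}(L,q)$ asks for an $x$ with
$$x\in K,\qquad y:=Lx+q\in K,\qquad x\circ y=0 .$$
The finite dimensional JB-algebras are the Euclidean Jordan algebras, where this is the symmetric cone LCP. The class also contains the Lorentz spaces of arbitrary dimension and the self-adjoint parts of all unital $C^*$-algebras.

Two basic questions are when a solution exists for every $q$ (the **Q**-property) and when exactly one exists for every $q$ (the **GUS**-property). For transformations that preserve $K$, the known answers include the following.

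(a) A nonnegative matrix has the **Q**-property if and only if its diagonal is positive (Murty [17]).

(b) On real symmetric matrices, $X\mapsto AXA^T$ has the **GUS**-property if and only if $\pm A$ is positive definite [4], [9]. The **Q**-property of this map was characterized for symmetric $A$ in [19], for normal $A$ in [3], and in general in [2].

(c) Gowda and Sznajder [11] proved that **Q**, **GUS**, and $\mathbf R_0$ coincide for algebra automorphisms of the Lorentz space $\mathcal L^n$. They proved the same for quadratic representations on every Euclidean Jordan algebra, extending [15] and [19]. Mondal and Balaji [16] treated the **Q**-property for cone automorphisms of $\mathcal L^n$.

Gowda and Sznajder asked whether $\mathbf{GUS}=\mathbf R_0$ for algebra automorphisms, and whether $\mathbf Q=\mathbf R_0$ for cone automorphisms, on general Euclidean Jordan algebras.

Our aim is to find what governs solvability of these problems without any restriction on the dimension or the rank. The usual existence theorems are then unavailable. Karamardian's theorem [14] needs compactness, and the transformations in question need not be monotone. Moreover, the $\mathbf R_0$-property turns out to be the wrong condition. We replace it by
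$$e-x+Lx\ \text{ is invertible whenever } 0\le x\le e. \tag{M}$$
For a nonnegative matrix, (M) is Murty's condition in item (a).

The results are organized as follows. In all of them, $L$ is a linear bijection with $L(K)=K$.

- In Sections 3 and 4, we show on every unital JB-algebra that the **Q**-property implies (M), and that (M) allows at most one solution. Hence **Q** and **GUS** coincide.
- In Section 5, we show on every unital JB-algebra that the uniform version of (M) is necessary and sufficient for unique solvability with continuous dependence on $q$. For algebra automorphisms it reads $\|L-I\|<2$. On a $C^*$-algebra, the well-posed algebra automorphisms thus form exactly the ball studied by Kadison and Ringrose [13]. The two questions above are answered affirmatively as a special case.
- In Section 6, we show that on a von Neumann algebra, **Q**, **GUS**, and (M) are equivalent. In particular, an algebra automorphism of such an algebra has these properties if and only if $\|Lq-q\|<2\|q\|$ for all $q\ne0$. Examples show that $\mathbf R_0$, (M), and the uniform version of (M) are different conditions, and that (M) does not give solvability on an infinite dimensional Lorentz space.

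## 2. Preliminaries

### 2.1. JB-algebras

A *JB-algebra* is a real Jordan algebra with a complete norm satisfying $\|x\circ y\|\le\|x\|\|y\|$, $\|x^2\|=\|x\|^2$, and $\|x^2\|\le\|x^2+y^2\|$. From now on, $V$ is a unital JB-algebra. We write $x>0$ when $x\in K$ is invertible, and $P_ax:=2a\circ(a\circ x)-a^2\circ x$. We use the following facts from [1, Chapters 1–3 and 5] and [12].

**(J1)** For $x,y\in K$, the conditions $x\circ y=0$, $P_xy=0$, and $P_{\sqrt x}\,y=0$ are equivalent. They say that the supports of $x$ and $y$ in $V^{**}$ are orthogonal, and we write $x\perp y$. In that case $x=(x-y)^+$ and $y=(x-y)^-$. Inversion reverses order on $\{x>0\}$ and has derivative $-P_{x^{-1}}$. Bounded products of JB-algebras, and quotients by closed ideals, are JB-algebras.

**(J2)** An *atom* is a minimal projection of $V^{**}$. The formula $P_ua=\langle a,u\rangle u$ puts atoms $u$ in one-to-one correspondence with pure states $\langle\cdot,u\rangle$ of $V$. Both ends of the spectrum of an element of $V$ are attained at pure states.

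**(J3)** Each atom lies in a unique direct summand $\mathcal F$ of $V^{**}$ that is a type I factor. We call these summands the *factors* of $V$. An element of $V$ is determined by its components in the factors. A factor is of one of two kinds:

- *small*: $\mathbb R$, a spin factor (a Lorentz space of any dimension $\ge3$), or the Albert algebra. These have rank at most three.
- *of operator type*: $B(H)_{sa}$, with $H$ a real, complex, or quaternionic Hilbert space of dimension at least three.

**(J4)** The pairing in (J2) extends linearly to $\langle a,w\rangle$ for $w$ in the span of the atoms. On each factor it is the trace form. For $a,w\ge0$, it vanishes exactly when $a\perp w$.

For a projection $p\in V^{**}$, put $V_p:=P_pV^{**}$. Two distinct atoms in one factor have a supremum $p$ of rank two, and $V_p$ is then a spin factor. A *rank one element* is a positive multiple of an atom. The map $P_p$ sends rank one elements to elements of rank at most one.

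We need a form of Kadison's transitivity theorem; compare [5].

**LEMMA 2.1.** *Let $p$ be a finite sum of orthogonal atoms.*

*(i) For each $b\in V^{**}$, there is an $a\in V$ with $a\circ p=b\circ p$.*

*(ii) If $b\in V_p$ has its spectrum (in $V_p$) in a compact interval $J$, then $a$ can be chosen with spectrum in $J$.*

*Proof.* The space $p\circ V^{**}=\ker P_{e-p}$ is weak* closed. By (J3), it is isomorphic to a Hilbert space. Hence its weak and weak* topologies agree on bounded sets. By Goldstine's theorem and convexity, the image of the unit ball of $V$ under $a\mapsto a\circ p$ is norm dense in a neighborhood of zero in this space. The map is therefore onto, which is (i).

In (ii), we have $a=b+a'$ with $a'\in V_{e-p}$. Replace $a$ by $f(a)$, where $f$ is a continuous retraction of $\mathbb R$ onto $J$. ∎

### 2.2. Automorphisms

Let $Aut(K)$ be the group of linear bijections with $L(K)=K$. Its elements that fix $e$ are the algebra automorphisms [1, Chapter 2]. So each $L\in Aut(K)$ has the form $L=P_a\alpha$, with $a=\sqrt{Le}$ and $\alpha$ an algebra automorphism. It extends to $V^{**}$, where it permutes the factors and the rank one elements. Put $L^T:=\alpha^{-1}P_a$. Then
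$$\langle Lx,w\rangle=\langle x,L^Tw\rangle,\qquad P_{Lx}=LP_xL^T,\qquad (Lx)^{-1}=L^{-T}x^{-1}.$$
Consequently, $x\perp y$ if and only if $Lx\perp L^{-T}y$.

A cone automorphism of a small factor preserves the numbers $n_+$ and $n_-$ of positive and negative eigenvalues. A cone automorphism of a factor of operator type, or of $B(H)_{sa}$ for any complex $H$, has the form
$$M_A(x):=AxA^*.$$
Here $A$ is bounded, invertible, and linear, or possibly conjugate-linear in the complex case (Wigner's theorem; see [20, Chapter IV]). We write the inner product of $H$ as $\xi^*\eta$.

### 2.3. Complementarity concepts

The transformation $L$ has the $\mathbf R_0$-*property* if zero is the only solution of $\mathrm{LCP}(L,0)$. Robinson's *normal map* [18] is $\Phi_L(z):=Lz^+-z^-$. The solutions of $\mathrm{LCP}(L,q)$ correspond to those of $\Phi_L(z)=-q$ through $z=x-y$.

For $S\in Aut(K)$, we call $S^TLS$ *congruent* to $L$. The substitution $(x,y,q)\mapsto(S^{-1}x,S^Ty,S^Tq)$ identifies the complementarity problems of the two maps.

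Writing $q=Lz$, we see that $L\in Aut(K)$ has the **Q**-property if and only if
$$\text{every } z\in V \text{ equals } y-x \text{ for some } x,y\in K \text{ with } x\perp Ly. \tag{2.1}$$
Since $x\perp Ly$ is equivalent to $y\perp L^Tx$, the **Q**-property passes from $L$ to $L^T$.

An atom, or a rank one element, $u$ is *null* for $L$ if $\langle Lu,u\rangle=0$. We also define
$$\delta(L):=\sup\{t:\ e-x+Lx\ge te\ \text{ whenever } 0\le x\le e\}\in[0,1].$$

**LEMMA 2.2.** *A map $L\in Aut(K)$ satisfies (M) if and only if it has no null atom. Moreover, $\delta(L)\le\langle Lu,u\rangle$ for every atom $u$.*

*Proof.* If $e-x+Lx$ is not invertible, some pure state $\langle\cdot,u\rangle$ vanishes on it. Then $u\le x$, and so $\langle Lu,u\rangle\le\langle Lx,u\rangle=0$.

Conversely, given an atom $u$, let $p$ be the supremum of $u$ and the support of $L^Tu$. By Lemma 2.1, there is an $x\in V$ with $0\le x\le e$ and $x\circ p=u$. Then $\langle e-x+Lx,u\rangle=\langle Lu,u\rangle$. ∎

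Thus (M) is invariant under congruence. Under (M), $L$ maps each factor onto itself. The conjugate-linear case is then also excluded when $\dim H\ge2$, because the complex quadratic form $(A\xi)^*\xi$ has a nontrivial zero.

**LEMMA 2.3.** *Suppose $L\in Aut(K)$ has no null atom, and $p$ is a finite sum of orthogonal atoms. Then $L_p:=P_pL|_{V_p}$ is a cone automorphism of $V_p$ with no null atom.*

*Proof.* For atoms $u\le p$, we have $\langle L_pp,u\rangle\ge\langle Lu,u\rangle>0$. Hence $L_pp$ is invertible in $V_p$, and likewise so is $(L^T)_pp$. On $V_p$,
$$P_{L_px}=L_pP_x(L^T)_p,$$
and the same holds with $L$ and $L^T$ interchanged. Taking $x=p$ shows that both compressions are bijective. The identity then shows that $L_px$ is invertible exactly when $x$ is. So $L_p$ maps the interior of the cone into the interior and the boundary into the boundary. It therefore maps the cone onto itself. The last assertion is clear. ∎

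In a spin factor, $\det x$ denotes the product of the two eigenvalues of $x$. A cone automorphism $M$ satisfies $\det(Mx)=\mu^2\det x$ for a constant $\mu>0$.

**LEMMA 2.4.** *Let $M$ be a cone automorphism of a spin factor, with no null atom.*

*(i) If $\det w<0$, then $\langle Mw,w\rangle>2\mu\det w$.*

*(ii) In finite dimensions, the linear map $M$ has positive determinant.*

*Proof.* Put $\bar x:=\operatorname{tr}(x)e-x$ and $[x,y]:=\langle\bar x,y\rangle$. This is a Lorentzian form, with $[x,x]=2\det x$. The map $Gx:=\mu^{-1}\overline{Mx}$ preserves the form and the cone. Its rank one eigenvectors are the null elements of $M$, so it has none.

The cone has a weakly compact base. By the Schauder–Tychonoff theorem, $G$ has an eigenvector $f$ in the cone. Necessarily $f>0$ and $Gf=f$. Also, $G$ fixes no $w\notin\mathbb Rf$, for otherwise it would fix a boundary point $f+tw\ne0$ of the cone.

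If $\det w<0$, then $d:=Gw-w$ is nonzero and $[d,f]=0$. Therefore
$$0>[d,d]=4\det w-2\mu^{-1}\langle Mw,w\rangle,$$
which gives (i).

For (ii), let $n$ be the dimension. On the complement of $f$, the map $G$ is orthogonal and does not have the eigenvalue $1$. So its determinant is $(-1)^{n-1}$, which is also the determinant of $x\mapsto\bar x$. ∎

## 3. A necessary condition for global solvability

In this section, $L\in Aut(K)$ has the **Q**-property. We first show that $L$ is a limit of maps without null atoms.

**LEMMA 3.1.** *For every $\lambda>0$, the map $L^{(\lambda)}:=P_{(e+\lambda Le)^{-1}}L$ has no null atom.*

*Proof.* Replacing $L$ by $\lambda L$, we may take $\lambda=1$. Put $c:=e+Le$ and $c':=e+L^Te$. If $L=P_a\alpha$, then $c=e+a^2$ and $c'=\alpha^{-1}c$. Hence
$$L^Tc^{-1}=e-c'^{-1},\qquad L^{(1)}=P_{c^{-1}}L=LP_{c'^{-1}}. \tag{3.1}$$

Suppose $w$ is a null atom of $L^{(1)}$. Passing to $L^T$ interchanges $c$ and $c'$, and transposes $L^{(1)}$. We may thus assume $\langle c^{-1},w\rangle\le\langle c'^{-1},w\rangle$. By (3.1), this means
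$$\langle c^{-1},w\rangle+\langle c^{-1},Lw\rangle\le1. \tag{3.2}$$

Let $S:=P_{c^{-1/2}}$. The rank one elements $w_1:=Sw$ and $w_2:=SLw$ are orthogonal. By Lemma 2.1, there is a $t\in V$ with $0\le t\le e$ that equals $1$ on the support of $w_1$ and $0$ on the support of $w_2$. Let $x$ solve $\mathrm{LCP}(L,q)$ for $q:=S^{-1}t-e$, and put $y=Lx+q$. Since $y\ge q$ and $Lx\ge-q$,
$$S(e+y)\ge t,\qquad SL(e+x)\ge e-t .$$

Now let $d>0$, $d\ge t'$, and $0\le t'\le e$, and let $\varphi$ be a state with $\varphi(t')=1$. Then $\varphi(d^{-1})\le1$, since $(d+\varepsilon e)^{-1}\le(t'+\varepsilon e)^{-1}$ for all $\varepsilon>0$. We apply this to the two inequalities above, with the states determined by $w_1$ and $w_2$. The result is
$$\langle(e+y)^{-1},w\rangle\le\langle e,w_1\rangle=\langle c^{-1},w\rangle,\qquad \langle(e+x)^{-1},w\rangle\le\langle e,w_2\rangle=\langle c^{-1},Lw\rangle .$$
However, $x\perp y$ gives $(e+x)^{-1}+(e+y)^{-1}=e+(e+x+y)^{-1}$. So the two left-hand sides add up to more than $1$, contradicting (3.2). ∎

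**LEMMA 3.2.** *If $u_1$ and $u_2$ are null rank one elements for $L$, then $\langle Lu_1,u_2\rangle=0$.*

*Proof.* Suppose not. Then $Lu_1$ and $u_2$ are proportional, or they are nonorthogonal rank one elements of a copy of the real symmetric $2\times2$ matrices. If $\xi^T\eta>0$, some positive definite matrix maps $\xi$ to $\eta$. So in either case Lemma 2.1 gives an $h>0$ in $V$ with $P_hu_2=Lu_1$.

Replace $L$ by $P_{h^{-1/2}}LP_{h^{-1/2}}$ and $u_i$ by $P_{h^{1/2}}u_i$. Now $Lu_1=u_2$, and hence $u_1\perp u_2$.

Put $b:=L^Te$ and $w:=P_{e+b}u_1$. By (3.1), $L^{(1)}w=u_2$. Since $P_b=L^TL$,
$$\langle L^{(1)}w,w\rangle=\langle u_1,u_2\rangle+2\langle b,u_1\circ u_2\rangle+\langle Lu_1,Lu_2\rangle=\langle u_2,Lu_2\rangle=0 .$$
This contradicts Lemma 3.1. ∎

**THEOREM 3.3.** *On a unital JB-algebra, every $L\in Aut(K)$ with the **Q**-property satisfies (M).*

*Proof.* Suppose $u$ is a null atom, lying in the factor $\mathcal F$. Write $Lu=\sigma v$, with $v$ an atom and $\sigma>0$. Then $v\perp u$.

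*Step 1: $L\mathcal F=\mathcal F$.* Otherwise $L$ also moves the factor $L\mathcal F$, which contains $v$. Then $v$ is null and $\langle Lu,v\rangle>0$, contrary to Lemma 3.2.

*Step 2: $L^Tu=\rho v$ for some $\rho>0$.* Let $v'$ be the support of $L^Tu$, so that $v'\perp u$. Suppose $v'\ne v$. The atom $a:=(v\vee v')-v'$ is orthogonal to $u$ and $v'$, but not to $v$. For $p:=u+a$, we have $\langle Lp,u\rangle=0$.

Since $P_pL^Ta$ has rank at most one, some atom $u_2\le p$ is orthogonal to it. Then $\langle Lu_2,a\rangle=0=\langle Lu_2,u\rangle$, so $u_2$ is null. Also $u_2\neq u$, because $\langle Lu,a\rangle>0$. As $P_pLu=\langle Lu,a\rangle a$, we get
$$\langle Lu,u_2\rangle=\langle Lu,a\rangle\langle a,u_2\rangle>0,$$
again contrary to Lemma 3.2.

*Step 3: a translation invariance.* We work in $\mathcal F$. Define the Peirce spaces
$$B:=\{b: b\circ v=b/2\},\qquad E:=\{m\in B: m\circ u=m/2\}\ne\{0\}.$$
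Let $\ell_a$ denote multiplication by $a$, and put $a\,\square\,b:=\ell_{a\circ b}+[\ell_a,\ell_b]$. We use the Frobenius transformations $\tau(b):=\exp(2b\,\square\,v)$, $b\in B$; see [7, Section VI.3]. In an algebra of operators, $\tau(b)x=(1+bv)x(1+vb)$.

These maps are cone automorphisms, with $\tau(b+b')=\tau(b)\tau(b')$ and $\tau(b)^T=\exp(2v\,\square\,b)$. The map $\tau(b)$ preserves $\langle x,v\rangle$ and adds $\langle x,v\rangle b$ to the $B$-component of $x$. Put $r(b):=\tau(b)v$, a rank one element with $\langle r(b),v\rangle=1$. Applying $\tau(-b)$ shows the following:
$$\text{if } x\ge0,\ \langle x,v\rangle=s, \text{ and } x \text{ has } B\text{-component } sb,\ \text{ then } x\ge s\,r(b). \tag{3.3}$$

For $m\in E$, let $Dm$ be the $E$-component of $Lm$. If an atom $w$ is orthogonal to $v$, then $L^Tw\perp u$, and so $\langle Lm,w\rangle=0$. Hence $Lm\in\mathbb Rv+B$. It follows that $Lm-Dm\in V_{e-u}$, and so $(Lm-Dm)\,\square\,u=0$.

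Elements of $E$ operator commute with $u+v$, which gives $m'\,\square\,u=v\,\square\,m'$ for $m'\in E$. Polarizing $P_{Lx}=LP_xL^T$, we obtain
$$L(m\,\square\,v)L^{-1}=(Lm)\,\square\,(L^{-T}v)=\rho^{-1}(Dm)\,\square\,u=\rho^{-1}v\,\square\,(Dm).$$
With $O:=-\rho^{-1}D$, this says $L\tau(m)=\tau(-Om)^TL$. So the function $\beta(b,b'):=\langle Lr(b),r(b')\rangle$ satisfies
$$\beta(b+m,\,b'+Om)=\beta(b,b')\qquad(m\in E). \tag{3.4}$$

*Step 4: use of solvability.* Let $0\ne n\in E$. By Lemma 2.1, there is a $z\in V$ with $z\circ v=n/2$. Write $z=y-x$ as in (2.1). Then $\langle x,v\rangle=\langle y,v\rangle=:s$, and the $B$-components of $y$ and $x$ differ by $n$. If $s$ were zero, both components would vanish, so $s>0$. By (3.3) and $x\perp Ly$,
$$\text{for each } 0\ne n\in E \text{ there are } b\in B \text{ and } s>0 \text{ with } \beta(b+n/s,\,b)=0. \tag{3.5}$$

Suppose $O\ne I$, and take $n=(O-I)m\ne0$. By (3.4) and (3.5), $\beta(b',b')=0$ for $b':=b+Om/s$. Thus $r(b')$ is null, while $\langle Lu,r(b')\rangle=\sigma>0$. This contradicts Lemma 3.2.

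*Step 5: the case $O=I$.* By (J3), there are three possibilities.

*Case 1: $\mathcal F$ is a spin factor.* Here $B=E$. Applying (3.5) to $\pm n$ and using (3.4), we get $\beta(n/s,0)=\beta(-n/s',0)=0$ for some $s,s'>0$. So $L$ maps the independent elements $r(n/s)$ and $r(-n/s')$ into $\mathbb Ru$. This is impossible.

*Case 2: $\mathcal F=B(H)_{sa}$ with $H$ real.* Write $L=M_A$, $u=gg^*$, $v=ff^*$, and $Ag=\kappa f$, where $\kappa\neq0$. The elements $r(b)$ are the operators $\zeta\zeta^*$ with $f^*\zeta=1$. For $n=\pm(gf^*+fg^*)$, condition (3.5) gives such a $\zeta$ with $\zeta^*A(\zeta\pm g/s)=0$, that is, $\zeta^*A\zeta=\mp\kappa/s$. So $\zeta^*A\zeta$ takes both signs on the hyperplane $f^*\zeta=1$, and vanishes somewhere on it. We again have a null $r(b')$, contrary to Lemma 3.2.

*Case 3: $\dim E\in\{2,4,8\}$.* Put $p:=u+v$. On $V_p=\mathbb Ru\oplus E\oplus\mathbb Rv$, we have
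$$P_pLu=\sigma v,\qquad P_pLm\in-\rho m+\mathbb Rv\ \ (m\in E),\qquad \langle Lv,u\rangle=\rho .$$
So the determinant of $P_pL|_{V_p}$ is $-\sigma\rho(-\rho)^{\dim E}<0$. But this map is the limit of $(L^{(\lambda)})_p$ as $\lambda\to0$. Those maps have positive determinants by Lemmas 3.1, 2.3, and 2.4(ii), a contradiction.

Thus there is no null atom, and Lemma 2.2 gives (M). ∎

## 4. Global uniqueness

For algebra automorphisms in finite dimensions, the $\mathbf R_0$-property excludes the eigenvalue $-1$ [11, Theorem 4.2]. We need a corresponding statement for cone automorphisms. Each of the arguments in this section ends in a reduction to Lemma 2.4.

**LEMMA 4.1.** *Let $A$ be an invertible linear operator on a real, complex, or quaternionic Hilbert space, with $\xi^*A\xi\ne0$ for all $\xi\ne0$. If $w$ is self-adjoint, then $wAwA^*$ has no negative eigenvalue.*

*Proof.* Suppose $wAwA^*\xi=-\lambda^2\xi$, with $\lambda>0$ and $\xi\ne0$. Put $\eta:=\lambda^{-1}wA^*\xi$, so that $wA\eta=-\lambda\xi$. Let $a:=\xi^*A\xi\neq0$. Then $\rho:=\xi^*A\eta$ is real, and $\eta^*A\eta=-a$.

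If $\eta=\xi c$, then $c=a^{-1}\rho$ commutes with $a$, and $|c|^2a=-a$. This is impossible, so $\xi$ and $\eta$ are independent. In this basis, the form of $A$ has the matrix $A_2$ below, and we define $w_2$ by
$$A_2=\begin{bmatrix}a&\rho\\ b&-a\end{bmatrix},\qquad w_2:=\begin{bmatrix}-\rho&\bar a\\ a&\rho\end{bmatrix}.$$
The map $M:=M_{A_2}$ is a cone automorphism, without null atoms, of the spin factor of Hermitian $2\times2$ matrices.

Put $\nu:=|a|^2+\rho^2=-\det w_2$. The first column of $w_2A_2^*$ is $(0,\nu)^T$. Hence
$$Mw_2=\begin{bmatrix}\nu\rho&-\nu\bar a\\-\nu a&s\end{bmatrix}$$
for some real $s$. Taking determinants gives $\mu^2=\nu|a|^2-\rho s$. Therefore
$$\langle Mw_2,w_2\rangle=-\nu\rho^2-2\nu|a|^2+\rho s=-\nu^2-\mu^2\le2\mu\det w_2,$$
contrary to Lemma 2.4(i). ∎

**LEMMA 4.2.** *If $L\in Aut(K)$ satisfies (M), then $L+P_b$ is injective for every $b>0$.*

*Proof.* By congruence, we may take $b=e$. Suppose $Lz=-z\ne0$. Choose an atom $u$ with $\langle z^2,u\rangle=\|z\|^2$, and pass to its factor.

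If the factor is of operator type, then $u=\xi\xi^*$ and $z^2\xi=\|z\|^2\xi$. So the operator product $z\,(Lz)=-z^2$ has a negative eigenvalue, contrary to Lemma 4.1.

If the factor is small, then $n_+(z)=n_-(z)$ forces $z=su_1-tu_2$, with orthogonal atoms $u_i$ and $s,t>0$. The compression $M:=L_{u_1+u_2}$ satisfies $Mz=-z$, so $\mu=1$. Then $\langle Mz,z\rangle=-s^2-t^2\le2\det z$, contrary to Lemmas 2.3 and 2.4(i). ∎

**THEOREM 4.3.** *Let $V$ be a unital JB-algebra and $L\in Aut(K)$. If $L$ satisfies (M), then each $\mathrm{LCP}(L,q)$ has at most one solution. Consequently, $L$ has the **Q**-property if and only if it has the **GUS**-property.*

*Proof.* Let $x$ and $x'$ be solutions, with $y=Lx+q$ and $y'=Lx'+q$. Put $w:=x-x'$, so that $Lw=y-y'$.

*Small factors.* We show that $w$ vanishes in each small factor. The normalization used here is in the spirit of the ultra **P**-property of [10].

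Pass to the factor and suppose $w\neq0$ there. Compress to the support $p$ of $x+x'$, replacing $L,y,y'$ by $L_p,P_py,P_py'$. By Lemma 2.3, the hypotheses persist. After a congruence, $x+x'$ is the unit.

Now $y$ is supported under the spectral projection of $w$ for the eigenvalue $-1$, and $y'$ under that for $+1$. Let $m_{\mp}$ be the ranks of these projections. Then
$$n_+(w)=n_+(Lw)=\operatorname{rank}y\le m_-\le n_-(w)=n_-(Lw)=\operatorname{rank}y'\le m_+\le n_+(w).$$
Equality holds throughout. As the rank is at most three, $w=u_1-u_2$ and $Lw=su_2-tu_1$, with orthogonal atoms $u_i$ and $s,t>0$. For $M:=L_{u_1+u_2}$, we have $\mu=\sqrt{st}$ and
$$\langle Mw,w\rangle=-s-t\le2\mu\det w .$$
This contradicts Lemma 2.4(i).

*Factors of operator type.* We claim that $x'\perp y$ in $V$. Otherwise $g:=P_{\sqrt{x'}}\,y\ne0$, and $\langle g,u\rangle=\|g\|$ for some atom $u$. By the first part, $g$ vanishes in every small factor. So $u=\eta\eta^*$ lies in a factor of operator type, where $g\eta=\|g\|\eta$.

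The vector $\xi:=\sqrt{x'}\,\eta$ is nonzero, and it satisfies $x'y\xi=\|g\|\xi$ and $y'\xi=0$. Since $xy=0$,
$$w\,(Lw)\,\xi=(x-x')(y-y')\xi=-\|g\|\xi .$$
This contradicts Lemma 4.1. Thus $x'\perp y$, and by symmetry $x\perp y'$.

In each factor of operator type we now have $wAwA^*=0$, and hence $wAw=0$. A nonzero vector in the range of $w$ would give a null atom. So $w$ vanishes in all factors, and $x=x'$.

The last assertion follows from Theorem 3.3. ∎

## 5. A characterization of well-posedness

Let $L$ be an algebra automorphism, and write $x=(e+z)/2$ with $\|z\|\le1$. Then $e-x+Lx=e+(Lz-z)/2$. It follows that
$$\delta(L)=1-\tfrac12\|L-I\|,\qquad \text{(M)}\iff\|Lz-z\|<2\|z\|\ \text{ for all } z\ne0. \tag{5.1}$$

**THEOREM 5.1.** *For a unital JB-algebra $V$ and $L\in Aut(K)$, the following are equivalent:*

*(i) $\delta(L)>0$.*

*(ii) $L$ has the **GUS**-property, and the solution map $q\mapsto x(q)$ is uniformly continuous on bounded sets.*

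*(iii) $\Phi_L$ is a homeomorphism of $V$.*

*(iv) There is a $C$ such that every $\mathrm{LCP}(L,q)$ has a solution with $\|x\|\le C\|q\|$.*

*(v) $L=P_a\alpha P_a$, where $a>0$ and $\alpha$ is an algebra automorphism with $\|\alpha-I\|<2$.*

*In this case $\|x(q)\|\le\|q\|/\delta(L)$. The modulus of continuity on the unit ball can be chosen to depend only on a positive lower bound for $\delta(L)$ and upper bounds for $\|L\|$ and $\|L^{-1}\|$, and not on $V$.*

*Proof.* The implication (ii) ⇒ (iii) is immediate, and (iii) ⇒ (iv) follows from positive homogeneity.

(iv) ⇒ (i). Let $L$ act coordinatewise on $\ell^\infty(V)$. By (iv), it has the **Q**-property there, so it satisfies (M) there by Theorem 3.3. If $\delta(L)=0$, choose $0\le x_n\le e$ such that the bottom of the spectrum of $e-x_n+Lx_n$ tends to zero. The element $(x_n)$ then violates (M).

(i) ⇒ (ii). We use the following standard compactness device. Let $L_n$ be cone automorphisms of algebras $V_n$, with $\|L_n^{\pm1}\|$ bounded and $\inf\delta(L_n)>0$. They induce a cone automorphism $\tilde L$ of
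$$\tilde V:=\Big(\prod V_n\Big)\Big/\{(x_n):\|x_n\|\to0\}.$$
Elements of the order interval $[0,e]$ of $\tilde V$ lift to the corresponding interval of the product. So $\delta(\tilde L)>0$, and $\tilde L$ satisfies (M).

*Step 1: a priori bound.* Let $y=Lx+q$ with $0\ne x\in K$. Suppose that either $y\in K$ and $x\perp y$ (in which case put $\mu=0$), or $x>0$ and $y=\mu x^{-1}$ with $\mu>0$. Take a state $\varphi$ with $\varphi(x)=\|x\|$. Then $\varphi(y)=\mu/\|x\|$. The definition of $\delta(L)$, applied to $x/\|x\|$, gives $\varphi(Lx)\ge\delta(L)\|x\|$. Hence
$$\delta(L)\|x\|\le\|q\|+\mu/\|x\|. \tag{5.2}$$

*Step 2: uniform injectivity.* For each $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon$ and the bounds in the statement, such that
$$\|z\|,\|z'\|\le1,\quad\|\Phi_L(z)-\Phi_L(z')\|\le\eta\quad\Longrightarrow\quad\|z-z'\|\le\varepsilon .$$
Indeed, a sequence of counterexamples would give $z\ne z'$ in $\tilde V$ with $\Phi_{\tilde L}(z)=\Phi_{\tilde L}(z')$. This contradicts Theorem 4.3.

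*Step 3: the Jacobians.* For each $R\geq1$, the operators $L+P_b$ with $R^{-1}e\le b\le Re$ are uniformly bounded below. Otherwise some $\tilde L+P_b$ with $b>0$ would have a kernel in $\tilde V$, contrary to Lemma 4.2.

In particular, for fixed $b>0$, each $L+tP_b$ with $0\le t\le1$ is bounded below. Since $L$ is invertible, the method of continuity shows that $L+P_b$ is invertible. The inverses are thus uniformly bounded for $R^{-1}e\le b\le Re$.

*Step 4: the central path.* As in interior point and smoothing methods [6], we first solve
$$Lx+q=\mu x^{-1},\qquad x>0, \tag{5.3}$$
for $\mu>0$. The map $\Psi(x):=Lx-\mu x^{-1}$ has the invertible derivative $L+\mu P_{x^{-1}}$. Let $\gamma$ parametrize the segment from $\Psi(e)$ to $-q$, and solve
$$\dot x=\Psi'(x)^{-1}\dot\gamma,\qquad x(0)=e .$$
Along the solution, $\Psi(x)=\gamma$. So (5.2) bounds $\|x\|$, the equation $\mu x^{-1}=Lx-\gamma$ bounds $\|x^{-1}\|$, and Step 3 bounds $\|\dot x\|$. The solution therefore continues over the whole segment. Its endpoint $x_\mu$ solves (5.3).

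*Step 5: the limit.* Put $z_\mu:=x_\mu-\mu x_\mu^{-1}$. By (5.2) and (5.3), these elements are bounded for $\mu\le1$. By functional calculus, $z_\mu^+$ and $z_\mu^-$ lie within $\sqrt\mu$ of $x_\mu$ and $\mu x_\mu^{-1}$, respectively. So $\Phi_L(z_\mu)\to-q$ as $\mu\to0$. By Step 2 and homogeneity, $z_\mu$ is Cauchy, and its limit solves $\Phi_L(z)=-q$.

Uniqueness comes from Theorem 4.3. The norm bound and the uniform modulus of continuity come from (5.2) and Step 2.

(i) ⇔ (v). Condition (iv), and hence (i), is invariant under congruence. So (v) implies (i) by (5.1). Conversely, under (i), Step 4 gives an $x>0$ with $Lx=x^{-1}$. Then $\alpha:=P_{\sqrt x}LP_{\sqrt x}$ fixes $e$ and is thus an algebra automorphism. It satisfies (i), so $\|\alpha-I\|<2$. ∎

Kadison and Ringrose [13] proved that a $*$-automorphism $\alpha$ of a $C^*$-algebra with $\|\alpha-\mathrm{id}\|<2$ lies on a norm continuous one-parameter group of automorphisms. They also proved that it is inner when the algebra is a von Neumann algebra. Their hypothesis has the following meaning for complementarity problems.

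**COROLLARY 5.2.** *Let $V$ be the self-adjoint part of a unital $C^*$-algebra, and let $L$ be an algebra automorphism of $V$. The conditions of Theorem 5.1 hold if and only if $L$ is the restriction of a $*$-automorphism $\alpha$ with $\|\alpha-\mathrm{id}\|<2$.*

*Proof.* Sufficiency follows from (5.1). Suppose $\delta:=\delta(L)>0$. In each irreducible representation, $L=M_U$ with $U$ unitary. Hence the complexification $\alpha$ of $L$ is multiplicative.

By Lemma 2.2, $|\xi^*U\xi|^2\ge\delta$ for unit vectors $\xi$. Since numerical ranges are convex, we may rotate $U$ so that $\operatorname{Re}U\ge\sqrt\delta$. Then $\|U-\sqrt\delta\|^2\le1-\delta$, and so
$$\|UXU^*-X\|=\|[U-\sqrt\delta,X]\|\le2\sqrt{1-\delta}\,\|X\|. \qquad ∎$$

**Remark.** On a Euclidean Jordan algebra, (M) is equivalent to $\delta(L)>0$ by compactness. It is also equivalent to $\mathbf R_0$, by Lemma 2.2 and [11, Proposition 3.1]. So **Q**, **GUS**, and $\mathbf R_0$ coincide there for cone automorphisms. This settles problem (1) and the first part of problem (2) in [11].

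## 6. Von Neumann algebras

In this section, $V$ is the self-adjoint part of a von Neumann algebra $\mathcal M$. Every $L\in Aut(K)$ is then normal.

We begin with $\mathcal M=B(H)$, where $H$ is complex. The *numerical range* $W(A)$ consists of the numbers $\xi^*A\xi$ with $\|\xi\|=1$. The *essential numerical range* $W_e(A)$ consists of the limits of such numbers along weakly null sequences of unit vectors. It is compact [8], and it is empty when $\dim H<\infty$.

For invertible $A$,
$$\delta(M_A)>0\iff0\notin\overline{W(A)}. \tag{6.1}$$
Indeed, the choice $x=\xi\xi^*$ gives $\delta(M_A)\le|\xi^*A\xi|^2$ for unit vectors $\xi$. Conversely, for $0\le x\le e$, splitting $A=Ax+A(e-x)$ gives
$$|\xi^*A\xi|\le(\xi^*AxA^*\xi)^{1/2}+\|A\|\,(\xi^*(e-x)\xi)^{1/2}.$$

The next result reaches beyond the well-posed case. The idea is to replace $A$, in a way that depends on the data, by an operator that gives a well-posed problem with the same solution.

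**PROPOSITION 6.1.** *If $A\in B(H)$ is invertible and $0\notin W(A)\cup W_e(A)$, then $M_A$ has the **Q**-property.*

*Proof.* Fix a self-adjoint $z$. By (2.1), we need $x,y\ge0$ with $y-x=z$ and $xAy=0$. Since $W(A)$ is convex and omits zero, we may rotate $A$ so that $R:=\operatorname{Re}A\ge0$. Put $T:=zA$ and
$$D:=\{\xi: RT^j\xi=0\ \text{ for all } j\ge0\}.$$
This is a closed $T$-invariant subspace of $\ker R$.

*Reduction to $D=\{0\}$.* Suppose $D\neq\{0\}$. On $D$, the form $\xi^*A\xi$ is imaginary and has no nontrivial zero. So the compression $A_D$ is $\pm i$ times a positive injective operator. That operator is invertible. Otherwise there would be unit vectors $\xi_n\in D$ with $\xi_n^*A\xi_n\to0$, and these would be weakly null, giving $0\in W_e(A)$.

Let $\Pi$ be the orthogonal projection onto $D$. Define the invertible operator $S$ to be the identity on $D$, and $S\eta:=\eta-A_D^{-1}\Pi A\eta$ on $D^\perp$. Since $A^*=-A$ on $D$, we have $S^*AS=A_D\oplus A_1$.

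Replace $A$ by $S^*AS$ and $z$ by $S^{-1}z(S^{-1})^*$. This gives an equivalent problem, and replaces $T$ by $S^{-1}TS$. Now $z=TA^{-1}$ leaves $D$ invariant and is self-adjoint, so it is block diagonal too. The block on $D$ is solvable by (6.1) and Theorem 5.1. The block $A_1$ satisfies our hypotheses, and its subspace $D$ is zero.

*The case $D=\{0\}$.* For small $\varepsilon>0$, put
$$F:=\frac1\varepsilon\int_0^\varepsilon(1+itT)^{-1}dt,\qquad \tilde A:=AF .$$
We take $\varepsilon$ so small that $\varepsilon\|T\|<1$, $\|F-1\|<1$, and $0\notin W_e(\tilde A)$. The operator $(1+itT)^*A=A-itA^*zA$ has real part $R$. Therefore
$$\operatorname{Re}\tilde A=\frac1\varepsilon\int_0^\varepsilon\big((1+itT)^{-1}\big)^*R\,(1+itT)^{-1}dt\ \ge0 .$$
Expanding $(1+itT)^{-1}$ in powers of $t$ shows that the kernel of this operator is $D=\{0\}$. So any sequence of unit vectors with $\xi_n^*\tilde A\xi_n\to0$ is weakly null. As $0\notin W_e(\tilde A)$, there is no such sequence. By (6.1) and Theorem 5.1, there are $x,y\ge0$ with
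$$y-x=z,\qquad x\tilde Ay=0 .$$

Let $N$ be the closure of the range of $y$. Then $x\tilde A$ vanishes on $N$, and $z\tilde A=y\tilde A$ on $N$. So $N$ is invariant under $z\tilde A$. But
$$z\tilde A=TF=(i\varepsilon)^{-1}\log(1+i\varepsilon T),\qquad\text{so}\qquad 1+i\varepsilon T=\exp(i\varepsilon z\tilde A).$$
Hence $N$ is invariant under $T$, and therefore under $F$ and $F^{-1}$. We conclude that $xAy=x\tilde AF^{-1}y=0$. ∎

To pass to general $\mathcal M$, we use a gliding hump argument.

**LEMMA 6.2.** *Let $L\in Aut(K)$. Suppose that for every $\varepsilon>0$ and every normal positive functional $\omega$, there are a projection $r$, an element $x$ with $0\le x\le r$, and a normal state $\varphi$ such that*
$$\omega(r)\le\varepsilon,\qquad\varphi\big(e-x+L(x+e-r)\big)\le\varepsilon .$$
*Then $L$ does not satisfy (M).*

*Proof.* Put $x_0:=0$. At stage $n$, apply the hypothesis with $\varepsilon=4^{-n}$ and $\omega=\sum_{j<n}(\varphi_j+\varphi_j\circ L)$, obtaining $r$, $x$, and $\varphi_n$. Put
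$$x_n:=(e-r)x_{n-1}(e-r)+x .$$
Then $x\le x_n\le x+e-r\le e$, and so $\varphi_n(e-x_n+Lx_n)\le4^{-n}$.

Let $j<n$ and $\psi\in\{\varphi_j,\varphi_j\circ L\}$. The Cauchy–Schwarz inequality gives $|\psi(x_n-x_{n-1})|\le C2^{-n}$, where $C$ depends only on $\|L\|$. So a weak* cluster point $x_\infty$ of $(x_n)$ satisfies $\varphi_j(e-x_\infty+Lx_\infty)\to0$ as $j\to\infty$. Thus $e-x_\infty+Lx_\infty$ is not invertible. ∎

**THEOREM 6.3.** *Let $V$ be the self-adjoint part of a von Neumann algebra $\mathcal M$, and let $L\in Aut(K)$. The following are equivalent:*

*(i) $L$ has the **Q**-property.*

*(ii) $L$ has the **GUS**-property.*

*(iii) $L$ satisfies (M).*

*If $\mathcal M=B(H)$ and $L=M_A$ with $A$ linear, these conditions hold if and only if $0\notin W(A)\cup W_e(A)$.*

*If $L$ is an algebra automorphism, they hold if and only if $\|Lq-q\|<2\|q\|$ for all $q\ne0$. In that case $L$ is implemented by a unitary of $\mathcal M$.*

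*Proof.* In view of Theorems 3.3 and 4.3, we must show that (iii) implies (i).

Assume (M), and write $L=P_a\alpha$. Since $\alpha$ preserves every factor of $V$, it fixes every central projection of $\mathcal M$. So $L$ acts componentwise on the decomposition
$$\mathcal M=\mathcal M_c\oplus\prod_iB(H_i),$$
where $\mathcal M_c$ has no minimal projections. Each restriction of $L$ satisfies (M).

*The summand $\mathcal M_c$.* We claim that $\delta(L)>0$ there. Suppose not, and let $\eta>0$. There are $0\le x_0\le e$ and a nonzero projection $p$ such that $\varphi(e-x_0+Lx_0)\le\eta$ for all states with $\varphi(p)=1$.

Choose nonzero projections $p_k\le p$ decreasing to zero. Let $p_k'$ be the complement of the support of $L^{-1}(e-p_k)$. Since $L^{-1}(e-p_k)$ increases to the invertible element $L^{-1}e$, the projections $p_k'$ also decrease to zero.

Let $r$ be the spectral projection of $p_k+p_k'$ for $(\eta,\infty)$. Given $\omega$, the number $\omega(r)\le\omega(p_k+p_k')/\eta$ is as small as we wish for large $k$.

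Take a normal state $\varphi$ supported under $p_k$. Then $\varphi\circ L$ is supported under $p_k'$. Both $(e-r)p_k(e-r)$ and $(e-r)p_k'(e-r)$ have norm at most $\eta$. Hence
$$\varphi(e-r)\le\eta,\qquad\varphi(L(e-r))\le\eta\|L\| .$$
For $x:=rx_0r$, the Cauchy–Schwarz inequality now gives $\varphi(e-x+L(x+e-r))=O(\sqrt\eta)$. By Lemma 6.2, this contradicts (M).

*All but finitely many $B(H_i)$.* Suppose the values of $\delta$ on infinitely many distinct summands tended to zero. The direct sum of nearly minimizing elements $x_i$ would violate (M). So, after finitely many $B(H_i)$ are removed, $\delta(L)>0$ on the remaining algebra $\mathcal M_0$. Theorem 5.1 gives the **Q**-property on $\mathcal M_0$.

*A single $B(H)$.* Here $L=M_A$ with $A$ linear. The choice $x=\xi\xi^*$ in (M) shows that $0\notin W(A)$.

Suppose that unit vectors $\xi_n$ tend weakly to zero, with $\xi_n^*A\xi_n\to0$. Let $r_n$ be the projection onto the span of $\xi_n$ and $A^*\xi_n$. These two vectors are weakly null, bounded away from zero, and asymptotically orthogonal. So $r_n\to0$ strongly. With $x=\xi_n\xi_n^*$ and the vector state $\varphi$ of $\xi_n$,
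$$\varphi\big(e-x+L(x+e-r_n)\big)=|\xi_n^*A\xi_n|^2\to0 .$$
By Lemma 6.2, this contradicts (M). Thus $0\notin W_e(A)$, and Proposition 6.1 gives the **Q**-property.

This proves (i), and also the criterion for $B(H)$. The criterion for algebra automorphisms is (5.1). Such an automorphism is inner on $\mathcal M_0$ by Corollary 5.2 and [13], and it is unitarily implemented on each remaining $B(H_i)$. ∎

The following examples show that the distinctions made above are necessary. In the first two, $L=M_A$ is an algebra automorphism of $B(\ell^2)_{sa}$.

**Example 1.** Let $A$ be diagonal with entries $e^{\pm i\theta_n}$, where $0<\theta_n<\pi/2$ and $\theta_n\to\pi/2$. Then $0\notin W(A)$. So $xAx=0$ forces $x=0$, and $L$ has the $\mathbf R_0$-property. But $0\in W_e(A)$, so $L$ does not have the **Q**-property.

**Example 2.** Let $A=\operatorname{diag}(-1,e^{i},e^{i/2},e^{i/3},\dots)$. The only real point of $W(A)$ is $-1$, and $W_e(A)=\{1\}$. So $L$ has the **GUS**-property. However, $0\in\overline{W(A)}$. By (6.1) and Theorem 5.1, the solution map is unbounded on the unit ball, and hence discontinuous at zero.

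**Example 3.** On the spin factor $\mathbb R\oplus\ell^2$, let $L=1\oplus D$. Here $D$ is orthogonal, and $-1$ belongs to its spectrum but is not an eigenvalue. There is no null atom, so (M) holds.

Choose $b$ outside the range of $D+I$, and put $q=(0,b)$. A solution $(x_0,\bar x)$ would have $x_0>0$. Then $x\circ y=0$ would give $(D+I)\bar x=-b$, which is impossible; compare the proof of [11, Theorem 5.1]. So Theorem 6.3 does not extend to all JB-algebras, even reflexive ones.

**Concluding Remarks.** For cone automorphisms of unital JB-algebras, we have identified the **Q**- and **GUS**-properties and characterized well-posedness. On von Neumann algebras, we have also characterized the **Q**-property itself. Two questions are left open.

(1) Which condition must be added to (M) to characterize the **Q**-property of cone automorphisms on an arbitrary unital $C^*$-algebra or JB-algebra?

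(2) On a von Neumann algebra, does $\delta(L)>0$ imply the **Q**-property for every normal $L$ with $L(K)\subseteq K$?
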